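# Noisy Matrix Completion Beyond the Least Squares Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\in\mathbb R^{m\times n}$, $m\le n$, be a $\mu$-incoherent matrix of rank $k$. Each entry is observed with probability $p$, after independent noise has been added. Guarantees for alternating least squares and its relatives decay no faster than $\sqrt{k/(mp)}$. We show that bounded noise can allow a much smaller error. If the noise is bounded by a known $N_{\max}$ and its density is at least a constant multiple of the uniform density, a polynomial time algorithm has root mean square error $O(N_{\max}\,\mu^2k/(mp))$. The same algorithm, with a different loss, handles every known symmetric log-concave noise density, at a rate given by an explicit formula. For bounded $\mu$ we prove that this formula is the minimax rate, up to constants that do not depend on the density. The error bounds contain no logarithmic factor, and no lower bound on the singular values is assumed. The guarantees require order $\mu^2kn\log^3 n$ observations, multiplied by the logarithm of the ratio of signal size to target error.

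## 1 Introduction

In noisy matrix completion, a low rank matrix $M$ is to be estimated from a random subset $\Omega$ of the entries of $\widetilde M=M+N$. Gunasekar, Acharya, Gaur and Ghosh [10] studied alternating least squares (ALS) under bounded noise, $|N_{ij}|\le N_{\max}$. Their error bound is a multiple of $N_{\max}$, and they remarked that particular noise distributions admit sharper bounds. This paper asks how small the error can be made for a given distribution, and whether an efficient algorithm can reach that level.

The usual answer is $\sigma\sqrt{k/(mp)}$, where $\sigma^2$ is the noise variance and $mp/k$ is roughly the number of observations per parameter. This is the error of least squares even when the true column space is known, and it is optimal for Gaussian noise. Bounded noise carries information that least squares ignores. Each observation confines $M_{ij}$ to an interval, and when the noise happens to be nearly extreme, one end of that interval is very close to $M_{ij}$.

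This effect is classical in linear regression. Two difficulties arise in matrix completion. First, the low rank matrices that respect all the intervals form a non-convex set. Second, at the optimal accuracy a column contains only about $k$ informative observations. That is too few for the usual concentration arguments, which need every row and column to be well sampled.

Under the sample size condition (3) below, we prove the following.

- For independent noise that is uniform on $[-N_{\max},N_{\max}]$, the root mean square error can be made $O(N_{\max}\mu^2k/(mp))$ in polynomial time. For bounded $\mu$, accuracy $\epsilon N_{\max}$ therefore costs order $kn/\epsilon$ observations instead of $kn/\epsilon^2$. Only the bound $N_{\max}$ and the mass near $\pm N_{\max}$ matter. The noise need not be centered or identically distributed.
- For every known symmetric log-concave density, the algorithm attains the minimax rate when $\mu$ is bounded. The rate has the Cramér–Rao form, with a truncated version of the Fisher information.

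The algorithm alternates between two convex problems. One updates relaxed projections onto the row and column spaces, and the other updates the matrix. As in [10,13], every round uses a new batch of observations.

Section 2 reviews earlier work. Section 3 gives the noise models, the algorithm and the results. The upper bound is proved in Section 4 and the lower bound in Section 5. Proofs of the lemmata are in the Appendix.

### 1.1 Notations and Preliminaries

Throughout, $1\le k\le m\le n$ and $n\ge2$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, the trace inner product is $\langle\cdot,\cdot\rangle$, and $\circ$ is the entrywise product. The $i$th row of $X$, as a column vector, is $X^{(i)}$. A position $(i,j)$ is often written $e$. For a set $\Gamma$ of positions, $X^\Gamma$ agrees with $X$ on $\Gamma$ and is zero elsewhere. The symbol $\varepsilon$ denotes a matrix of independent uniform signs. Constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change from line to line.

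**Definition 1 (Incoherent matrices).** The class $\mathcal M(k,\mu,R)$ consists of the matrices $M=U^*\Sigma^*V^{*\top}$ such that $U^*\in\mathbb R^{m\times k}$ and $V^*\in\mathbb R^{n\times k}$ have orthonormal columns, $\Sigma^*$ is diagonal, and
$$\|U^{*(i)}\|_2\le\mu\sqrt{k/m},\qquad \|V^{*(j)}\|_2\le\mu\sqrt{k/n},\qquad \|M\|_F\le R\sqrt{mn}.$$
The singular values may be arbitrarily small or zero.

**Definition 2 (Error).** The error of an estimate $X$ is $\operatorname{rmse}(X)=\|X-M\|_F/\sqrt{mn}$.

We abbreviate
$$\nu=\frac{\mu^2k}{m},\qquad h=\frac{\nu}{p}=\frac{\mu^2k}{mp},$$
and assume $h\le 1/2$. All rows of $U^*$ and $V^*$ have squared norm at most $\nu$. Also $\nu m\ge1$.

## 2 Related Work

Exact completion was established by Candès and Recht [4], and for ALS by Jain et al. [13]. Recent non-convex methods reach the optimal or nearly optimal sample size without noise [2,11].

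Under noise, Candès and Plan [3] and Keshavan et al. [15] gave early stability bounds. Nuclear norm estimators have error of order $\max\{\sigma,\max_{ij}|M_{ij}|\}\sqrt{k\log n/(mp)}$, with nearly matching lower bounds for Gaussian noise [16,22]. Chen et al. [7] obtain an error proportional to $\sigma$ for well conditioned matrices whose smallest singular value dominates the noise. Kelner et al. [14] treat deterministic noise by repeatedly reducing the error, with an overhead of $k^{1.5+o(1)}$. Tran and Vu [25] use entrywise spectral bounds to recover matrices of finite precision under bounded noise. Completion from dithered quantized entries has been analyzed at the square root rate [5]. In matrix denoising, adapting to a smooth noise density replaces the variance by the inverse Fisher information [21], which leaves the exponent unchanged.

Faster rates are known in other models. Location estimation with a non-smooth density is classical [12], and Compton and Valiant [8] study when the two-point testing rate is attainable there. For linear models with uniform noise, errors inversely proportional to the sample size are obtained in [23,29]. Such rates also hold for efficient recovery of structured signals from quantized Gaussian or sub-Gaussian measurements [6,19]. Entry sampling does not satisfy the assumptions of those results. We are not aware of an earlier polynomial time guarantee at these rates for matrix completion.

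Our proof borrows several ideas. Relaxing projections to positive semidefinite contractions is standard; see [28]. The set $\mathcal C$ below is related to the local max norms of [9]. Splitting a convex loss into a multiplier term and a nonnegative term follows Mendelson [20]. The passage from Rademacher averages to shattering, and from there to fast rates, follows Srebro et al. [24]. The halving argument in Appendix B.4 is due to Alon et al. [1].

## 3 Main Result

Fix $M\in\mathcal M(k,\mu,R)$. Each position belongs to $\Omega$ independently with probability $p$. The entries of $N$ are independent of one another and of $\Omega$. We observe $\Omega$ and $\widetilde M^\Omega$.

### 3.1 Noise Model

We consider two models. Each has an exponent $\alpha$ and a *resolution* $s$, which will be the order of the error.

**Model A (bounded noise).** We have $|N_{ij}|\le N_{\max}$. For some $\alpha\in(0,2]$ and $\beta\in(0,1/2]$, and all $0<t\le N_{\max}$,
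$$\min\big\{\Pr(N_{ij}>N_{\max}-t),\ \Pr(N_{ij}<-N_{\max}+t)\big\}\ge\beta\,(t/N_{\max})^\alpha. \tag{1}$$
The laws may differ between entries and are otherwise unknown. Put $s=N_{\max}(h/\beta)^{1/\alpha}$.

Uniform noise has $\alpha=1$ and $\beta=1/2$. It is exactly the error of a uniform quantizer with subtractive dither.

**Model B (symmetric log-concave noise).** The entries have a known even log-concave density $f$. Let $S(y)=\int_y^\infty f$, let $\lambda=f/S$ be the hazard rate, and define $y_u$ by $S(y_u)=u$ for $0<u\le1/2$. Set
$$I_f(u)=\mathbb E\,\lambda\big(\min\{|N_{11}|,y_u\}\big)^2,\qquad s_f(u)=\sqrt{u/I_f(u)}. \tag{2}$$
The quantity $I_f(u)$ acts as a Fisher information truncated at the $u$-quantile, and it is always finite. Put $\alpha=1$ and $s=s_f(h)$.

The analysis uses only the following property of these models.

**Definition 3 (Score).** Let $s>0$, $\alpha\in(0,2]$ and $\theta(t)=\min\{1,h(t/s)^\alpha\}$. A nondecreasing function $\psi:\mathbb R\to\mathbb R$ is an *$(s,\alpha)$-score* if the following hold at every position $e$.

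1. The variable $\psi(N_e)$ is symmetric and $\mathbb E\psi(N_e)^2\le s^2/h$. For $x\ge0$, $\Pr\big(|\psi(N_e)|>(1+x)s/h\big)\le \exp(-x)$.
2. For every $t\ge s$ and both signs,
$$\mathbb E\min\big\{|\psi(N_e\pm t)-\psi(N_e)|,\ t/\theta(t)\big\}\ge t/16.$$

**Lemma 1.** *Models A and B each have an explicit $(s,\alpha)$-score, for the values of $s$ and $\alpha$ given above. In Model A the score vanishes exactly on $[-N_{\max},N_{\max}]$.*

The scores are constructed in Appendix B.1. Our loss is the convex function $\phi(y)=\int_0^y\psi$.

### 3.2 Algorithm

Let $\eta$ be a small absolute constant and $L=L(\alpha)\ge1/\eta$ a large constant. Both are fixed in Section 4.3.

Let $\Gamma$ be the set of positions used in earlier rounds. Write $P[j]$ for the principal submatrix of $P$ on the indices $\{i:(i,j)\in\Gamma\}$, and define
$$\mathcal P=\big\{P\in\mathbb R^{m\times m}:\ 0\preceq P\preceq I,\quad P_{ii}\le\nu\ \ \forall i,\quad \|P[j]\|_2\le\eta^2\ \ \forall j\big\}.$$
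Define $\mathcal Q\subset\mathbb R^{n\times n}$ in the same way, with rows and columns exchanged. These sets relax the incoherent projections. The last constraint prevents the error from concentrating on entries that have already been used.

Let $\mathcal C$ be the set of $Z\in\mathbb R^{m\times n}$ that have *both* of the following factorizations, with any inner dimensions:
$$Z=FG^\top\ \text{ with } FF^\top\in\mathcal P,\ \|G\|_F\le1;\qquad Z^\top=F'G'^\top\ \text{ with } F'F'^\top\in\mathcal Q,\ \|G'\|_F\le1.$$
The first condition says that $\begin{pmatrix}P'&Z\\Z^\top&H\end{pmatrix}\succeq0$ for some $P'\in\mathcal P$ and some $H$ with $\operatorname{tr}H\le1$. The second is analogous. Hence $\mathcal C$ is compact, convex and symmetric.

**Algorithm 1.**

1. Set $T=\lceil\log_2(2+R/s)\rceil$. For $1\le r\le T$ set $q_r=\frac{\eta^2p}{8}\big(\frac1T+\frac1{r^2}\big)$.
2. Form disjoint batches $\Omega_1,\dots,\Omega_T$. Each observed position independently joins $\Omega_r$ with probability $q_r/p$, and is discarded with the remaining probability.
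3. Set $X_T=0$. For $r=T,\dots,1$, put $E=E_r=2^rLs\sqrt{mn}$ and $\Gamma=\bigcup_{r'>r}\Omega_{r'}$, and perform two steps.
   - *Subspace step.* Find $P\in\mathcal P$ and $Q\in\mathcal Q$ with $\|(I-P)X_r\|_F\le2E$ and $\|X_r(I-Q)\|_F\le2E$.
   - *Matrix step.* Let $X_{r-1}$ minimize $\sum_{e\in\Omega_r}\phi(\widetilde M_e-X_e)$, up to an additive error $\eta^2q_rE^2$, over
   $$\mathcal K=\big\{X:\ \|X-X_r\|_F\le2E,\quad (I-P)X(I-Q)\in7E\,\mathcal C\big\}.$$
4. Output a best rank-$k$ approximation $\widehat M$ of $X_0$. If any step fails, output zero.

In Model A, the matrix step is solved by any point of $\mathcal K$ that lies within $N_{\max}$ of every observation in the batch.

### 3.3 Result

**Theorem 1.** *Let $M\in\mathcal M(k,\mu,R)$, and run Algorithm 1 with an $(s,\alpha)$-score. Suppose that*
$$p\ \ge\ C_\alpha\,\frac{\mu^2k\,\log^3n\,\log(2+R/s)}{m}. \tag{3}$$
*Then, with probability at least $1-n^{-5}$, the output satisfies $\operatorname{rmse}(\widehat M)\le C_\alpha s$. In particular,*
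$$\operatorname{rmse}(\widehat M)\le C_\alpha N_{\max}\Big(\frac{\mu^2k}{\beta mp}\Big)^{1/\alpha}\quad\text{in Model A},\qquad \operatorname{rmse}(\widehat M)\le C\,s_f\Big(\frac{\mu^2k}{mp}\Big)\quad\text{in Model B}.$$
*The constants in Model B do not depend on $f$.*

**Running time.** All constraints are linear matrix inequalities of polynomial size, and (3) implies $T\le n$. The sets $\mathcal P$ and $\mathcal Q$ contain balls of symmetric matrices of radius $\nu/2$. On the event of Theorem 1, the subspace step is feasible with slack $E$, and $\mathcal K$ contains a ball of radius $\sqrt\nu E$ (Lemma 3). For the scores of Lemma 1, the subgradients of the objective on $\mathcal K$ then have norm at most $n^{C_\alpha}E$. The ellipsoid method therefore performs all steps with polynomially many arithmetic operations and evaluations of $\phi$ and $\psi$, for each fixed $\alpha$.

The next theorem applies to all estimators, efficient or not.

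**Theorem 2.** *Let $h_0=k/(mp)\le1/2$, and let the noise entries be independent with a common density $f$. Consider either of the following cases.*

- *(a) $f$ is even and log-concave, and $s_0=s_f(h_0)$.*
- *(b) $f(y)=\frac{\alpha}{2N_{\max}}(1-|y|/N_{\max})^{\alpha-1}$ for $|y|<N_{\max}$, where $0<\alpha<2$, and $s_0=N_{\max}h_0^{1/\alpha}$.*

*If $R\ge8\sqrt k\,s_0$, then for every estimator $\widehat M$ there is $M\in\mathcal M(k,3,R)$ with*
$$\Pr\big(\operatorname{rmse}(\widehat M)\ge c\,s_0\big)\ge1/7.$$
*Here $c$ is absolute in (a) and depends only on $\alpha$ in (b).*

The density in (b) satisfies (1) with $\beta=1/2$. Inequality (10) below gives $s_f(h)\le\mu^3s_f(h_0)$. So for each fixed $\mu\ge3$, the two theorems determine the minimax error up to constants wherever both apply. This includes the range $8\sqrt k\,s_0\le R\le n^{10}s_0$ with $mp\ge C_\alpha\mu^2k\log^4n$.

The following rates come from (b) and from the identity $I_f(u)=2\int_0^{1/2}\lambda(y_{\max\{u,v\}})^2\,dv$.

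| Noise | Order of the minimax error, with $h_0=k/(mp)$ |
|---|---|
| Gaussian or Laplace, variance $\sigma^2$ | $\sigma\sqrt{h_0}$ |
| Triangular on $[-N_{\max},N_{\max}]$ | $N_{\max}\sqrt{h_0/\log(1/h_0)}$ |
| Density (b), $0<\alpha<2$ | $N_{\max}\,h_0^{1/\alpha}$ |
| Uniform on $[-N_{\max},N_{\max}]$ | $N_{\max}\,h_0$ |

For example, let $m=n$ and $p=1$, and let the noise be uniform. Under (3), the Frobenius error of the entire matrix is $O(\mu^2kN_{\max})$, independently of $n$.

### 3.4 Comparison with Similar Results

Let $\kappa_M$ be the condition number of $M$ and $\sigma_k^*$ its $k$th singular value. For ALS, Theorem 2 of [10] states the error bound $\epsilon+40\mu\kappa_M^2k^{1.5}N_{\max}$. Its sample size grows as $k^7$ and polynomially in $\kappa_M$, and the noise must be small relative to $\sigma_k^*$.

That result allows any fixed bounded noise matrix, and Theorem 1 covers this case too. The function $\psi(y)=\operatorname{sign}(y)(|y|-N_{\max})_+$ is a $(4N_{\max},1)$-score, because $\psi(N_e)=0$ and $|\psi(N_e\pm t)|\ge t/2$ for $t\ge4N_{\max}$. Under (3), Algorithm 1 thus has error $O(N_{\max})$. Its rounds are much more expensive than those of ALS.

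For independent uniform noise, the bounds of [7,15,16,22] are at best of order $N_{\max}\sqrt{h_0}$. For bounded $\mu$, Theorem 1 replaces $\sqrt{h_0}$ by $h_0$, and Theorem 2 shows that this order is optimal. The lower bounds in the earlier literature concern other noise laws, so there is no conflict.

## 4 Proof of Theorem 1

Section 4.1 shows that $\mathcal K$ contains $M$ and has small complexity. Section 4.2 states that each round halves the error and deduces Theorem 1. Section 4.3 analyzes one round.

We choose $\eta$ first, then $L$, and then the constant in (3). Since $p\le1$ and $\nu\ge1/n$, condition (3) lets us assume that $n$ is large, that $T\le n$, and that $\nu\log n$ is a small multiple of $\eta^2$. Note also that $\sum_rq_r\le\eta^2/2$.

### 4.1 Localization

**Lemma 2.** *With probability at least $1-n^{-6}$, we have $U^*U^{*\top}\in\mathcal P$ and $V^*V^{*\top}\in\mathcal Q$ in every round.*

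Call round $r$ *prepared* if these two memberships hold in that round and $\|X_r-M\|_F\le E_r$. This property is determined by the earlier batches.

**Lemma 3.** *In a prepared round, the subspace step is feasible even with $E$ in place of $2E$, and $\mathcal K$ contains the Frobenius ball of radius $\sqrt\nu E$ around $M$. Put $\mathcal D=\mathcal K-M$ and $\rho=110\sqrt\nu E$. Every $\Delta\in\mathcal D$ satisfies*
$$\|\Delta\|_F\le3E,\qquad\|\Delta^\Gamma\|_F\le19\eta E,\qquad\max_e|\Delta_e|\le\rho.$$
*Moreover, for every fixed matrix $W$,*
$$\mathbb E\sup_{\Delta\in\mathcal D}|\langle\varepsilon\circ W,\Delta\rangle|\le\rho\,\|W\|_F. \tag{4}$$

Inequality (4) is the central estimate. It has no logarithmic factor, and it holds however unevenly $W$ is spread over rows and columns. Both factorizations in the definition of $\mathcal C$ are used to prove it. Lemmata 2 and 3 are proved in Appendices B.2 and B.3.

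### 4.2 Convergence of the Algorithm

**Theorem 3 (Each round halves the error).** *Assume the hypotheses of Theorem 1, and condition on the earlier batches. If round $r$ is prepared, then $\|X_{r-1}-M\|_F\le E_r/2$ with probability at least $1-n^{-7}$.*

**Proof of Theorem 1.** Initially $\|X_T-M\|_F\le R\sqrt{mn}\le E_T$. By Lemma 2, Theorem 3 and induction, all rounds are prepared and succeed, except with probability $n^{-6}+Tn^{-7}\le n^{-5}$. In that case $\operatorname{rmse}(X_0)\le Ls$. Since $M$ has rank at most $k$, we have $\|\widehat M-X_0\|_F\le\|M-X_0\|_F$. Hence $\operatorname{rmse}(\widehat M)\le2Ls$. The statements for Models A and B follow from Lemma 1. ∎

### 4.3 Proof of Theorem 3

Write $q=q_r$ and $E=E_r$. After conditioning, $\Gamma$ and $\mathcal D$ are fixed. Positions outside $\Gamma$ enter $\Omega_r$ independently, with probability
$$\frac{q}{1-\sum_{r'>r}q_{r'}}\in[q,2q].$$
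Their noise values are still independent and have their original laws. We use two lemmata, proved in Appendices B.4 and B.5.

**Lemma 4.** *Let $\mathcal D$ be a nonempty set satisfying (4). Let $\xi_e\in[0,1]$, $e\notin\Gamma$, be independent with means at least $w>0$. Fix $t,x>0$ and $a\in(0,1/2]$. With probability at least $1-\exp(-x)$, every $\Delta\in\mathcal D$ satisfies*
$$w\,\#\{e\notin\Gamma:\Delta_e>2t\}\le3\!\!\sum_{e\notin\Gamma:\,\Delta_e>t}\!\!\xi_e+16\,a\,w\,mn+24\frac{\rho^2}{t^2}\log^2\frac1a+2x.$$

**Lemma 5.** *In a prepared round, with conditional probability at least $1-2n^{-8}$,*
$$\sup_{\Delta\in\mathcal D}\ \sum_{e\in\Omega_r}\psi(N_e)\Delta_e\le C\,p\,s\sqrt{mn}\,E.$$

**The basic inequality.** Let $\Delta=X_{r-1}-M$, and define
$$B_e(z)=\phi(N_e-z)-\phi(N_e)+\psi(N_e)z=\int_0^z\big(\psi(N_e)-\psi(N_e-u)\big)\,du.$$
Since $\psi$ is nondecreasing, $B_e\ge0$. The matrix $M$ is feasible in the matrix step, so Lemma 5 gives
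$$\sum_{e\in\Omega_r}B_e(\Delta_e)\le\eta^2qE^2+Cps\sqrt{mn}\,E. \tag{5}$$

**Counting large errors.** Set $t_0=\eta E/\sqrt{mn}=\eta L2^rs$, so that $t_0\ge s$. Consider the levels $t_l=2^lt_0$, $l\ge0$, with $t_l\le\rho$. We have $\sqrt n\le\rho/t_0\le110n/\eta$, so there are at most $3\log n$ levels.

Write $\theta_l=\theta(t_l)$. For $e\notin\Gamma$ put
$$\xi^l_e=\mathbf 1\{e\in\Omega_r\}\,\min\Big\{1,\ \frac{\theta_l}{t_l}\big(\psi(N_e)-\psi(N_e-t_l)\big)\Big\}.$$
Definition 3 gives $\mathbb E\xi_e^l\ge q\theta_l/16$. Restricting the integral that defines $B_e$ to the intervals $[t_l,2t_l]$ gives
$$\sum_l\frac{t_l^2}{\theta_l}\sum_{e\notin\Gamma:\,\Delta_e>2t_l}\xi_e^l\le\sum_{e\in\Omega_r}B_e(\Delta_e). \tag{6}$$

Apply Lemma 4 at level $l$ with $w=q\theta_l/16$, $t=2t_l$, $a=8^{-l}/2$ and $x=10\log n$. After multiplication by $t_l^2/w$, it reads
$$t_l^2\,\#\{e\notin\Gamma:\Delta_e>4t_l\}\le\frac{48t_l^2}{q\theta_l}\sum_{e\notin\Gamma:\,\Delta_e>2t_l}\xi_e^l+8\cdot2^{-l}\eta^2E^2+C\,\frac{\rho^2(l+1)^2+t_l^2\log n}{q\theta_l}. \tag{7}$$

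**Summing over levels.** Let $g=(s/t_0)^\alpha/h$. Then $1/\theta(t)\le1+g(t_0/t)^\alpha$, and therefore
$$\sum_l\frac{(l+1)^2}{\theta_l}\le C\log^3n+C_\alpha g.$$
The coefficient of $g$ is a convergent series. This is why the final error has no logarithmic factor.

Since $\alpha\le2$, the function $t^2/\theta(t)$ is nondecreasing. Hence
$$\sum_l\frac{t_l^2\log n}{\theta_l}\le3\rho^2(1+gn^{-\alpha/2})\log^2n\le\rho^2(3\log^2n+C_\alpha g).$$
Finally, $\Delta_e\le\rho$ implies
$$\sum_{e\notin\Gamma}(\Delta_e)_+^2\le16\eta^2E^2+64\sum_lt_l^2\,\#\{e\notin\Gamma:\Delta_e>4t_l\}.$$

The negative entries are handled in the same way, using $-\mathcal D$ and the increments $\psi(N_e+t_l)-\psi(N_e)$. The entries in $\Gamma$ contribute at most $(19\eta E)^2$, by Lemma 3. Combine these bounds with (5)–(7), and use $\rho^2=110^2\nu E^2$ and $\nu/h=p$. The result is
$$\frac{\|\Delta\|_F^2}{E^2}\le C\eta^2+C\,\frac{\nu\log^3n}{q}+C_\alpha\,\frac pq\Big[\Big(\frac s{t_0}\Big)^{\alpha}+\frac s{t_0}\Big]. \tag{8}$$

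**Choice of constants.** Choose $\eta$ so that the first term of (8) is at most $1/12$. We have $p/q\le8r^2/\eta^2$ and $s/t_0=(\eta L2^r)^{-1}$. So a large $L(\alpha)$ makes the third term at most $1/12$ for all $r$ simultaneously. Since $q\ge\eta^2p/(8T)$, condition (3) makes the second term at most $1/12$.

Thus $\|\Delta\|_F\le E/2$. The failure probability is at most $2n^{-8}+6n^{-10}\log n\le n^{-7}$. ∎

## 5 Proof of Theorem 2

For a shift $\delta>0$, let
$$H^2(\delta)=\frac12\int\Big(\sqrt{f(y)}-\sqrt{f(y-\delta)}\Big)^2dy$$
be the squared Hellinger distance. The next lemma is proved by Assouad's method in Appendix B.6.

**Lemma 6.** *Suppose that $H^2(\delta)\le h_0/16$ and $R\ge8\sqrt k\,\delta$. Then every estimator has $\operatorname{rmse}(\widehat M)\ge\delta/8$ with probability at least $1/7$, for some $M\in\mathcal M(k,3,R)$.*

It suffices to find $\delta\in[cs_0,s_0]$ with $H^2(\delta)\le h_0/16$. If $f$ is even and $\sqrt f$ is absolutely continuous on $[-z,z]$, then
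$$2H^2(\delta)\le\delta^2\int_{-z}^z\big((\sqrt f)'\big)^2+4S(z-\delta). \tag{9}$$
To see this, use Cauchy–Schwarz where both $y$ and $y-\delta$ lie in $[-z,z]$. Elsewhere, bound the integrand by $f(y)+f(y-\delta)$.

*Case (a).* For $u\le v\le1/2$ we have $\lambda(y_u)=f(y_u)/u\le(v/u)\lambda(y_v)$. Since $\lambda$ is nondecreasing, it follows that $I_f(v)\le I_f(u)\le(v/u)^2I_f(v)$. Hence
$$(u/v)^{3/2}s_f(v)\le s_f(u)\le s_f(v). \tag{10}$$

Take $u=h_0/80$, $z=y_u$ and $\delta=s_f(u)$. By (10), $\delta\in[cs_0,s_0]$. For almost every $y\in(0,z)$, log-concavity gives $f(y+x)\le f(y)\exp(-x|f'(y)|/f(y))$ for $x\ge0$. Integrating in $x$ yields $|f'(y)|/f(y)\le\lambda(y)$. So the first term in (9) is at most $\delta^2I_f(u)/4=u/4$.

Also $I_f(u)\ge2u\lambda(z)^2$, which gives $\delta\lambda(z)\le1/\sqrt2$. Therefore $S(z-\delta)\le u\exp(\delta\lambda(z))\le2.1u$. It follows that $H^2(\delta)\le5u=h_0/16$.

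*Case (b).* Rescale so that $N_{\max}=1$. For $\delta\le1/2$ take $z=1-\delta$ in (9). This gives
$$2H^2(\delta)\le C\delta^2\int_\delta^1x^{\alpha-3}dx+2(2\delta)^\alpha\le C_\alpha\delta^\alpha.$$
So $\delta=c_\alpha h_0^{1/\alpha}$ works. ∎

## 6 Conclusion

The square root rate in noisy matrix completion depends on the noise law. Under the sample size condition (3), bounded noise with enough mass near its endpoints permits a faster rate, and uniform noise permits an error inversely proportional to the number of observations. For bounded incoherence, a polynomial time algorithm attains the minimax rate for every known symmetric log-concave density, with no lower bound on the singular values.

Several limitations remain. The algorithm needs $k$, $\mu$, $R$, $p$ and the parameters of the noise model. It relies on semidefinite constraints, and its constants are far from practical. We do not claim that the dependence on $\mu$ or the logarithms in (3) are optimal. The fast rates use randomness in the noise, so they do not cover rounding without dither. It would be useful to know whether they hold there for generic matrices, and whether a method as cheap as ALS can attain them.

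## Appendix A

We use the following standard facts.

- *Matrix Chernoff bound* [26]. Let $Y_i$ be independent positive semidefinite $k\times k$ matrices with $\|Y_i\|_2\le\nu$ and $\|\sum_i\mathbb EY_i\|_2\le w$. Then $\Pr(\|\sum_iY_i\|_2\ge2w)\le k\exp(-w/(3\nu))$.

- *Symmetrization and contraction* [17]. For independent random vectors $A_i$ and independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_{\|y\|_2\le1}\sum_i\big(|\langle A_i,y\rangle|-\mathbb E|\langle A_i,y\rangle|\big)\le2\,\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|_2.$$

- *Talagrand's inequality* [18]. Let $W$ have independent centered entries, and let $\Phi=\sup_{\Delta\in\mathcal D}|\langle W,\Delta\rangle|$. Suppose that $|W_e\Delta_e|\le b$ and $\mathbb E\langle W,\Delta\rangle^2\le v$ for all $e$ and all $\Delta\in\mathcal D$. Then $\Phi\le2\mathbb E\Phi+C(\sqrt{vx}+bx)$ with probability at least $1-\exp(-x)$.

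- *Testing* [27]. The squared Hellinger distance $H^2$ is subadditive over product measures. Total variation is at most $\sqrt{2H^2}$. Every test between two laws at total variation distance $d$ has average error probability at least $(1-d)/2$.

- *Hazard rates.* A log-concave density has a log-concave tail function $S$. Thus $\lambda=-(\log S)'$ is nondecreasing where $S>0$. It is continuous in the interior of the support.

- *Counting subsets.* For $v\ge0$ and $0<a\le1$, a set of size $d$ has at most $a^{-v}(1+a)^d\le a^{-v}\exp(ad)$ subsets of size at most $v$.

## Appendix B

### B.1 Proof of Lemma 1

**Model A.** Write $\tau=N_{\max}$ and $b=\tau\beta^{-1/\alpha}$. Then $s\le b$ and $\theta(t)=\min\{1,\beta(t/\tau)^\alpha\}$. Define
$$\psi(y)=\operatorname{sign}(y)\,\mathbf 1\{|y|>\tau\}\,\big(|y|+\tau+b+s/h\big).$$
Since $\psi(N_e)=0$, the first condition of Definition 3 holds.

The event $N_e+t>\tau$ has probability at least $\theta(t)/4$. For $t\le\tau$ this follows from (1). For $\tau<t\le2\tau$ the probability is at least $\beta$, while $\theta(t)\le4\beta$. For $t>2\tau$ the event is certain.

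On this event $\psi(N_e+t)\ge t+b+s/h$. The function $t/\theta(t)$ is monotone on $[s,b]$, with endpoint values $s/h$ and $b$, and it equals $t$ beyond $b$. So for $t\ge s$ we have $\psi(N_e+t)\ge t/\theta(t)$ on the event. The expectation in the second condition is therefore at least $t/4$. The other sign is identical.

**Model B.** Write $I=I_f(h)$, $\Lambda(y)=\lambda(\min\{y,y_h\})$ and $b=s/h=(hI)^{-1/2}$. Let $\omega$ be the measure on $[0,y_h]$ with $\omega([0,y])=\Lambda(y)$. It has an atom at zero. With $g_z(y)=\operatorname{sign}(y)(|y|-z)_+$, define
$$\psi(y)=\frac1{2I}\int\Big[\operatorname{sign}(y)\mathbf 1\{|y|>z\}+f(z)g_z(y)\Big]\,d\omega(z).$$
This function is odd and nondecreasing, so $\psi(N_e)$ is symmetric. We use three estimates:
$$\lambda(y_h)\le\sqrt{\frac I{2h}},\qquad\int S\,d\omega\le\frac{\sqrt I}2,\qquad\frac I4\le\int f\,d\omega\le\frac I2. \tag{11}$$
The first holds because $\Pr(|N_e|>y_h)=2h$. The second holds because $2\int S\,d\omega=\mathbb E\Lambda(|N_e|)$. For the third, $\int_{[0,y]}\Lambda\,d\omega$ lies between $\Lambda(y)^2/2$ and $\Lambda(y)^2$. Its expectation at $y=|N_e|$ is $2\int S\Lambda\,d\omega=2\int f\,d\omega$.

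*First condition.* For $0\le z\le y$, monotonicity of $\lambda$ gives
$$f(z)(y-z)=S(z)\lambda(z)(y-z)\le S(z)\log\frac{S(z)}{S(y)}\le S(z)\log\frac1{2S(y)}.$$
The variable $Y=-\log(2S(|N_e|))$ is standard exponential. By (11),
$$|\psi(N_e)|\le\frac{\Lambda(|N_e|)}{2I}+\frac Y{4\sqrt I}.$$
The right side has $L^2$ norm at most $I^{-1/2}=s/\sqrt h$. It is also at most $b(1+Y)$, which gives the tail bound.

*Second condition.* Evaluate the two terms of the integrand at $y=N_e+t$, with $t>0$. Both have nonnegative expectation. If $t\le2z$, the first has expectation
$$\Pr(z-t<N_e\le z+t)\ge tf(z),$$
because $f\ge f(z)$ on $[-z,z]$. If $t>2z$, the second has expectation at least $f(z)(t-z)\ge tf(z)/2$, because $g_z(y)\ge y-z$. By (11),
$$\mathbb E\big[\psi(N_e+t)-\psi(N_e)\big]\ge\frac1{2I}\cdot\frac t2\cdot\frac I4=\frac t{16}.$$
The truncation in Definition 3 has no effect, since for every $y$
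$$0\le\psi(y+t)-\psi(y)\le\frac{\lambda(y_h)}I+\frac t4\le\frac b{\sqrt2}+\frac t4\le\max\{b,t\}=\frac t{\theta(t)}.$$
Symmetry gives the other sign. ∎

### B.2 Proof of Lemma 2

Let $\Pi=U^*U^{*\top}$. Then $0\preceq\Pi\preceq I$ and $\Pi_{ii}\le\nu$. Moreover,
$$\|\Pi[j]\|_2=\Big\|\sum_{i:(i,j)\in\Gamma}U^{*(i)}U^{*(i)\top}\Big\|_2.$$
This quantity increases with $\Gamma$, so it suffices to take $\Gamma$ to be the union of all batches. That union contains each position independently with probability at most $\eta^2/2$.

By the matrix Chernoff bound, the norm exceeds $\eta^2$ with probability at most $k\exp(-\eta^2/(6\nu))$. The same holds for $V^*$. A union bound over the $m+n$ rows and columns, together with (3), completes the proof. ∎

### B.3 Proof of Lemma 3

The sets $\mathcal P$ and $\mathcal Q$ are convex. Each contains every positive semidefinite matrix that lies below one of its elements.

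**Feasibility.** The projection $\Pi=U^*U^{*\top}$ satisfies $\|(I-\Pi)X_r\|_F=\|(I-\Pi)(X_r-M)\|_F\le E$, and likewise on the right. So the subspace step is feasible with $E$ in place of $2E$.

For the matrices $P,Q$ that the step returns, $\|(I-P)M\|_F$ and $\|M(I-Q)\|_F$ are at most $3E$. Write
$$(I-P)M(I-Q)=FG^\top,\qquad F=\tfrac12(I-P)U^*,\quad G=2(I-Q)V^*\Sigma^*.$$
Then $\|G\|_F\le6E$ and
$$FF^\top\preceq\tfrac12(\Pi+P\Pi P)\preceq\tfrac12(\Pi+P).$$
Hence $FF^\top\in\mathcal P$. The transposed argument gives the second factorization, so $(I-P)M(I-Q)\in6E\,\mathcal C$.

Since $\nu\le\eta^2$, the matrix $\nu I$ of the appropriate size belongs to $\mathcal P$ and to $\mathcal Q$. Thus $\mathcal C$ contains the Frobenius ball of radius $\sqrt\nu$. It follows that $\mathcal K$ contains the stated ball around $M$.

**Decomposition.** Every $\Delta\in\mathcal D$ has $\|\Delta\|_F\le3E$, and
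$$\Delta=P\Delta+(I-P)\Delta Q+Z,\qquad Z=(I-P)\Delta(I-Q)\in13E\,\mathcal C. \tag{12}$$
If $FF^\top\in\mathcal P$, then applying the last constraint of $\mathcal P$ column by column gives $\|(FG^\top)^\Gamma\|_F\le\eta\|G\|_F$. The analogous bound holds for $\mathcal Q$. Since $P^2\in\mathcal P$ and $Q^2\in\mathcal Q$, the three terms of (12) give $\|\Delta^\Gamma\|_F\le(3+3+13)\eta E$.

**The Rademacher average of $\mathcal C$.** We claim that
$$\mathbb E\sup_{Z\in\mathcal C}|\langle\varepsilon\circ W,Z\rangle|\le8\sqrt\nu\,\|W\|_F. \tag{13}$$
Let $a_i$ and $b_j$ be the squared norms of row $i$ and column $j$ of $W$. Zero rows and columns can be ignored. Split $W=W'+W''$, where $W'$ keeps the entries with $a_i\ge b_j$. Put
$$A=\varepsilon\circ W',\qquad\|A\|_{2\to1}=\sup_{\|y\|_2\le1}\sum_i|\langle A^{(i)},y\rangle|.$$

Use the first factorization $Z=FG^\top$, and let $\gamma$ be a standard Gaussian vector. The rows of $F$ have norm at most $\sqrt\nu$. The usual proof of the little Grothendieck inequality gives
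$$|\langle A,Z\rangle|\le\sqrt\nu\sum_i\|G^\top A^{(i)}\|_2=\sqrt{\frac{\pi\nu}2}\ \mathbb E_\gamma\sum_i|\langle A^{(i)},G\gamma\rangle|\le\sqrt{\frac{\pi\nu}2}\,\|A\|_{2\to1}.$$
The last step uses $\mathbb E\|G\gamma\|_2\le\|G\|_F\le1$.

For a fixed $y$ with $\|y\|_2\le1$, Cauchy–Schwarz gives
$$\sum_i\mathbb E|\langle A^{(i)},y\rangle|\le\Big(\sum_ia_i\Big)^{1/2}\Big(\sum_jy_j^2\sum_i\frac{(W'_{ij})^2}{a_i}\Big)^{1/2}\le\|W\|_F.$$
Here the inner sum over $i$ is at most one, because $a_i\ge b_j$ on the support of $W'$. Symmetrization and contraction now give
$$\mathbb E\|A\|_{2\to1}\le\|W\|_F+2\|W'\|_F\le3\|W\|_F.$$
The part $W''$ is treated in the same way, using the second factorization of $Z$. Since $6\sqrt{\pi/2}<8$, this proves (13).

**Conclusion.** Independence of the signs gives
$$\mathbb E\|P(\varepsilon\circ W)\|_F^2=\sum_{ij}(P^2)_{ii}W_{ij}^2\le\nu\|W\|_F^2,$$
and the same bound holds for $(\varepsilon\circ W)Q$. By (12) and (13), the left side of (4) is at most
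$$(3+3+13\cdot8)\sqrt\nu E\,\|W\|_F=\rho\|W\|_F.$$
Taking $W$ with a single nonzero entry gives $|\Delta_e|\le\rho$. ∎

### B.4 Proof of Lemma 4

All positions in this proof lie outside $\Gamma$. Say that $\Delta$ gives position $e$ the label 1 if $\Delta_e>2t$, the label 0 if $\Delta_e\le t$, and no label otherwise. A class of matrices *shatters* a set of positions if it realizes every 0–1 labeling of that set.

**Shattered sets are small.** Suppose that $\mathcal D$ shatters a set $J$. For every choice of signs, some $\Delta\in\mathcal D$ satisfies
$$\sum_{e\in J}\varepsilon_e(\Delta_e-3t/2)\ge|J|t/2.$$
Taking expectations and applying (4) to the indicator of $J$ gives $|J|t/2\le\rho\sqrt{|J|}$. Thus $|J|\le v:=4\rho^2/t^2$.

**A small family of separating sets.** We claim that every set $J$ of positions has a family $\mathcal T$ of subsets with
$$\log|\mathcal T|\le3v\log^2(1/a)+2a|J|, \tag{14}$$
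such that for each $\Delta\in\mathcal D$ some $J'\in\mathcal T$ satisfies
$$\{e\in J:\Delta_e>2t\}\subset J'\subset\{e\in J:\Delta_e>t\}. \tag{15}$$

We use the halving argument of [1]. For $\mathcal D'\subset\mathcal D$, let $\operatorname{sh}(\mathcal D')$ count the subsets of $J$ that it shatters. A nonempty class shatters the empty set. Let $\mathcal D'_0$ and $\mathcal D'_1$ be the subclasses that give a fixed $e\in J$ the labels 0 and 1. Then
$$\operatorname{sh}(\mathcal D'_0)+\operatorname{sh}(\mathcal D'_1)\le\operatorname{sh}(\mathcal D').$$
Indeed, a set shattered by either subclass omits $e$. A set shattered by both remains shattered by $\mathcal D'$ when $e$ is added.

Given $\Delta$, visit $J$ in a fixed order, starting with $\mathcal D'=\mathcal D$. At each position predict the label whose subclass has the larger value of $\operatorname{sh}$, with a fixed rule for ties. If $\Delta$ gives the opposite label, record a mistake and replace $\mathcal D'$ by the subclass with that label. Otherwise leave $\mathcal D'$ unchanged.

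Each mistake at least halves $\operatorname{sh}(\mathcal D')$, and $\Delta$ always remains in $\mathcal D'$. By the subset count in Appendix A, with $a^2$ in place of $a$, the number of mistakes is at most
$$u:=\log_2\operatorname{sh}(\mathcal D)\le\frac{2v\log(1/a)+a^2|J|}{\log2}.$$
Let $J'$ be the set of positions predicted 1, after the mistakes have been corrected. It satisfies (15), and it is determined by the set of mistakes. There are at most $a^{-u}\exp(a|J|)$ such sets. Since $a\log(1/a)\le\log2$, this gives (14).

**A second sample.** By decreasing the $\xi_e$, we may assume that their means equal $w$. Put
$$\Phi=\sup_{\Delta\in\mathcal D}\Big[w\,\#\{e:\Delta_e>2t\}-3\sum_{e:\Delta_e>t}\xi_e\Big].$$
Given $\xi$, draw independent Bernoulli variables $\zeta_e$ with means $\xi_e$. Independently draw Bernoulli variables $\zeta'_e$ with mean $w$. Unconditionally, all these variables are independent Bernoulli$(w)$. Jensen's inequality gives
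$$\mathbb E\exp(\Phi/2)\le\mathbb E\sup_{\Delta\in\mathcal D}\exp\Big(\frac12\sum_{e:\Delta_e>2t}\zeta'_e-\frac32\sum_{e:\Delta_e>t}\zeta_e\Big).$$

Condition on $J=\{e:\zeta_e\ne\zeta'_e\}$. Positions outside $J$ contribute at most zero to the exponent. By (15), the exponent is at most $\frac12\sum_{e\in J'}(\zeta'_e-3\zeta_e)$ for some $J'\in\mathcal T$.

On $J$, the variables $\zeta'_e-3\zeta_e$ are independent and uniform on $\{1,-3\}$. Since $\exp(1/2)+\exp(-3/2)<2$, the conditional expectation is at most $|\mathcal T|$. Each position belongs to $J$ independently with probability at most $2w$, so $\mathbb E\exp(2a|J|)\le\exp(8awmn)$. By (14),
$$\mathbb E\exp(\Phi/2)\le\exp\big(3v\log^2(1/a)+8awmn\big).$$
Markov's inequality completes the proof. ∎

### B.5 Proof of Lemma 5

Set $x=10\log n$ and
$$W_e=\mathbf 1\{e\in\Omega_r\}\,\psi(N_e)\,\mathbf 1\{|\psi(N_e)|\le(1+x)s/h\}.$$
With probability at least $1-n^{-8}$, the truncation changes no entry of the batch. The $W_e$ are independent and symmetric, and $\mathbb EW_e^2\le2qs^2/h$. By (4),
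$$\mathbb E\sup_{\Delta\in\mathcal D}|\langle W,\Delta\rangle|\le\rho\,\mathbb E\|W\|_F\le\rho s\sqrt{2qmn/h}.$$

Apply Talagrand's inequality with $v=18qs^2E^2/h$ and $b=(1+x)\rho s/h$, and use $\nu/h=p$. With probability at least $1-n^{-10}$,
$$\sup_{\Delta\in\mathcal D}|\langle W,\Delta\rangle|\le Cs\sqrt{mn}\,E\left(\sqrt{pq}+\sqrt{\frac{pq\log n}{\nu mn}}+\frac{p\log^2n}{\sqrt{\nu mn}}\right).$$
Since $q\le p$ and $\nu mn\ge n$, the expression in parentheses is at most $Cp$. ∎

### B.6 Proof of Lemma 6

Partition the rows into $k$ groups with sizes between $m/(2k)$ and $2m/k$. Let $A\in\{0,1\}^{m\times k}$ be the membership matrix. Let $B\in\{0,1\}^{n\times k}$ be the corresponding matrix for the columns. For $\Theta\in\{0,1\}^{n\times k}$ put
$$M_\Theta=\delta\,A\,(4kB+\Theta)^\top.$$

These matrices belong to $\mathcal M(k,3,R)$. The column space of $A$ is $\sqrt2$-incoherent. The rows of $4kB+\Theta$ have norm at most $5k$, and its smallest singular value is at least
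$$4k\sqrt{n/(2k)}-\sqrt{nk}\ge1.8\sqrt{nk}.$$
So an orthonormal basis of its range has row norms at most $3\sqrt{k/n}$. Finally, $\|M_\Theta\|_F^2\le50k\delta^2mn\le R^2mn$.

Draw $\Theta$ uniformly. Flipping one bit shifts a block of at most $2m/k$ entries by $\delta$, and each of them is observed with probability $p$. The two laws of the data therefore have squared Hellinger distance at most $2H^2(\delta)/h_0\le1/8$. Their total variation distance is at most $1/2$. Hence every rule for guessing a given bit errs with probability at least $1/4$.

Given $\widehat M$, guess each bit by choosing the value that is closer to $\widehat M$ on the corresponding block. The expected fraction of wrong bits is at least $1/4$, so that fraction is at least $1/8$ with probability at least $1/7$.

The blocks are disjoint, and each wrong bit contributes at least $\frac m{2k}\cdot\frac{\delta^2}4$ to $\|\widehat M-M_\Theta\|_F^2$. Thus $\operatorname{rmse}(\widehat M)\ge\delta/8$ with probability at least $1/7$ on average over $\Theta$, and hence for at least one $\Theta$. ∎
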